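# Compressibility of quantum dynamics with and without dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stark and Harrow showed that the states and low-rank measurements of a quantum experiment can be replaced by exponentially smaller ones. We ask whether the time evolution can be compressed with them. We consider Hamiltonians of norm at most one, times up to $T$, additive error $\varepsilon$, and measurements in which all outcomes but one have bounded total trace. The following bounds omit factors polynomial in $1/\varepsilon$ and in the logarithms of $T$ and the number of settings. An effective Hamiltonian of dimension $T$ always exists, and for small $\varepsilon$ and large $T$ dimension $T^{1-O(\varepsilon)}$ can be necessary. In contrast, a time-independent Lindbladian of dimension $T^{3/5}$ always exists. Thus the smallest description of a closed system can be an open one. For dissipation rates $T^{-1}\le\gamma\le T^{-3/5}$, the worst-case optimal dimension is $1/\gamma$, up to $O(\varepsilon)$ in the exponent. For unrestricted rates we prove a lower bound of order $T^{1/2}$ and leave the exact exponent open.

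## I. Introduction

In many experiments one prepares a state $\rho_x$, $x\in[X]$, waits for a time $t$, and performs a measurement $(E_{yz})_{z=1}^Z$, $y\in[Y]$. If the system is closed, with Hamiltonian $H$ on $\mathbb C^D$, the outcome probabilities are
$$p(z|x,y,t)=\operatorname{tr}\bigl(E_{yz}\,e^{-iHt}\rho_x e^{iHt}\bigr).$$
We call this a *dynamical model* and choose units so that $\|H\|\le1$. The model has *trace $r$*, where $r\ge1$, if $\operatorname{tr}\sum_{z<Z}E_{yz}\le r$ for every $y$.

Stark and Harrow [1] showed that a random projection compresses static models with low-rank measurements to a dimension logarithmic in $D$ and in the number of settings. They note that time can be included in the measurement label. This costs only a factor logarithmic in the number of sampled times, but nothing relates the compressed measurements at different times. The small model has no equation of motion.

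An equation of motion matters in two applications discussed in [1]:

- *Inferring models.* One usually fits a single generator to the data from all times, and would like the smallest generator that fits.
- *Witnessing dimension.* The assumption that a fixed law governs the system may reveal dimensions that static data hide.

We therefore define a *$(T,\varepsilon)$-compression of dimension $d$* to consist of states $\rho'_x$ and POVMs $(E'_{yz})_z$ on $\mathbb C^d$, together with a time-independent generator
$$\mathcal L(\rho)=-i[H',\rho]+\sum_i\Bigl(L_i\rho L_i^\dagger-\tfrac12\{L_i^\dagger L_i,\rho\}\Bigr),$$
such that
$$\bigl|\operatorname{tr}\bigl(E'_{yz}\,e^{t\mathcal L}(\rho'_x)\bigr)-p(z|x,y,t)\bigr|\le\varepsilon
\quad\text{for all }x,y,z\text{ and }t\in[0,T].$$
Its *rate* is $\|\sum_iL_i^\dagger L_i\|$. It is *closed* if there are no jump operators $L_i$. We place no bound on $\|H'\|$. As in [1], each run ends with a single measurement. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

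*Main results.* We prove one theorem on incompressibility, two on compressibility, and a corollary on optimality.

**Theorem 1.** *Let $0<\varepsilon\le1/128$, $T\ge40/\varepsilon^2$ and $k=\lfloor1/(128\varepsilon)\rfloor$. There is a dynamical model with pure states, $Z=2$, rank-one projectors $E_{y1}$, $D,Y\le T$ and $\ln X\le\varepsilon^{-2}\ln T$ such that*

1. *every closed $(T,\varepsilon)$-compression has*
$$d\ge(\varepsilon^2T/40)^{k/(k+1)}\ge(\varepsilon^2T/40)^{1-128\varepsilon};$$
2. *every $(T,\varepsilon)$-compression has $d\ge\sqrt T/3$.*

Theorem 1 is proved in Section II. It rules out exponential compression of dynamics, even for rank-one measurements. Its first part is nearly matched by sorting the energies into narrow bins and projecting at random. Write $\Lambda=\ln(2XYT/\varepsilon)$.

**Theorem 2.** *Let $T\ge1$ and $0<\varepsilon\le1/2$. Every dynamical model of trace $r$ has a closed $(T,\varepsilon)$-compression with*
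$$d\le Cr\varepsilon^{-3}\Lambda^2\,T.$$

Theorem 2 is proved in Section III. The original evolution is unitary, so one might expect dissipation to be useless for reproducing it. Our main result shows that it saves a power of $T$.

**Theorem 3.** *Let $T\ge1$, $0<\varepsilon\le1/2$ and $T^{-1}\le\gamma\le T^{-3/5}$. Every dynamical model of trace $r$ has a $(T,\varepsilon)$-compression with a single jump operator, rate at most $\gamma$, and*
$$d\le Cr\varepsilon^{-3}\Lambda^4/\gamma .$$
*In particular, dimension $Cr\varepsilon^{-3}\Lambda^4\,T^{3/5}$ suffices.*

Theorem 3 is proved in Section IV. In Theorems 2 and 3 the states may be mixed, the bounds do not depend on $D$ or $Z$, and the error bound holds in total variation distance. The generator depends only on the numerical parameters in the statement, so one generator serves all models with those parameters.

The dependence on $\gamma$ is essentially optimal.

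**Corollary 4.** *Let $0<\varepsilon\le1/256$ and $T^{-1}\le\gamma\le\varepsilon^3/10$. There is a dynamical model of trace $1$, with $\Lambda=O(\varepsilon^{-2}\ln T)$, for which every $(T,\varepsilon)$-compression of rate at most $\gamma$ has*
$$d\ge\bigl(\varepsilon^3/(10\gamma)\bigr)^{1-256\varepsilon}.$$

The idea behind Theorem 3 is to store two digits of each energy in conjugate variables of one rotor. The coarse digit is a shift of angular momentum. The fine digit is a shift of angle, which a linear potential converts into a phase. A potential on a circle can be linear only on an arc, so random jumps throw the rotor back before it leaves that arc. The jump times leak information about the fine digit. Keeping the leak small gives the condition $\gamma^5T^3\le1$.

*Implications.* For the model of Theorem 1, with fixed $\varepsilon\le1/256$ and large $T$, every compression of minimal dimension is dissipative. Selecting a model by dimension therefore introduces an environment that the true system does not have. We discuss this, and dimension witnessing, in Section IV F.

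The closest earlier work besides [1] is that of Wolf and Perez-Garcia [2], who relate dimension to exactly known time series. Part 2 of Theorem 1 is a robust form of their observation that the signals of a $d$-level system span at most $d^2$ dimensions. Static compression without dependence on $D$ was obtained in [3]. Lossy quantum compression of classical stochastic processes is studied in [4,5]. To our knowledge, neither the near-linear lower bound for effective Hamiltonians nor a general sublinear upper bound for effective Lindbladians was known.

## II. Incompressibility

Let $\mathcal J$ be the set of integers in $(T/2\pi,\,T/\pi]$. Then $|\mathcal J|\ge T/7\ge64k^2$. On the span of $|0\rangle$ and $|j\rangle$, $j\in\mathcal J$, set
$$H=\sum_{j\in\mathcal J}\lambda_j|j\rangle\langle j|,\qquad \lambda_j=\pi j/T\in(1/2,1].$$
For each $A\subseteq\mathcal J$ of size $1$ or $64k^2$, the model contains the state
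$$|\psi_A\rangle=\frac1{\sqrt2}\Bigl(|0\rangle+\frac1{\sqrt{|A|}}\sum_{j\in A}|j\rangle\Bigr).$$
For each $j\in\mathcal J$ it contains the binary measurement whose first element projects onto $\psi_{\{j\}}$. The size bounds in Theorem 1 hold because $64k^2+1\le\varepsilon^{-2}$. For $j\in A$,
$$p(1|A,j,t)=\frac14+\frac1{4|A|}+\frac{\cos\lambda_jt}{2\sqrt{|A|}}.\tag{1}$$

**Proof of Theorem 1, part 1.** Take a closed compression, and let $\mu_1,\dots,\mu_d$ be the eigenvalues of $H'$ in a fixed eigenbasis. Its outcome probabilities $p'$ are defined for all real $t$. Set $\Delta=3/(\varepsilon T)\le1/2$ and consider the Fejér density
$$f(t)=\frac{1-\cos(\Delta(t-T/2))}{\pi\Delta\,(t-T/2)^2}.$$
It integrates to one, and its Fourier transform vanishes outside $(-\Delta,\Delta)$. Its mass outside $[0,T]$ is at most $8/(\pi\Delta T)\le\varepsilon$. Hence $\int f\,|p-p'|\,dt\le2\varepsilon$.

Fix $A$ of size $64k^2$ and $j\in A$. By (1), $\int f(t)e^{i\lambda_jt}p(1|A,j,t)\,dt=1/(32k)$. Therefore the operator
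$$\hat\rho_j=\int f(t)\,e^{i\lambda_jt}\,e^{-iH't}\rho'_Ae^{iH't}\,dt$$
satisfies
$$\|\hat\rho_j\|_1\ge|\operatorname{tr}(E'_{j1}\hat\rho_j)|\ge\frac1{32k}-2\varepsilon\ge\frac1{64k}.\tag{2}$$

The $(a,b)$ entry of $\hat\rho_j$ vanishes unless $|\mu_a-\mu_b-\lambda_j|<\Delta$. Let $P_j^+$ project onto the levels $a$ that occur in such a pair, and let $P_j^-$ project onto the levels $b$. These projectors do not depend on $A$. They commute with $H'$, and $\hat\rho_j=P_j^+\hat\rho_jP_j^-$. It follows that
$$\|\hat\rho_j\|_1\le\|P_j^+\rho'_AP_j^-\|_1
\le\sqrt{\operatorname{tr}(P_j^+\rho'_A)\operatorname{tr}(P_j^-\rho'_A)}
\le\tfrac12\operatorname{tr}\bigl((P_j^++P_j^-)\rho'_A\bigr).$$
Summing over $j\in A$ and using (2), we find that $\|\sum_{j\in A}P_j^\pm\|\ge k$ for one of the two signs.

For each level $a$, let $J_a^\pm$ be the set of $j\in\mathcal J$ for which $P_j^\pm$ contains that level. We have shown that every $A$ of size $64k^2$ meets one of these $2d$ sets in at least $k$ points. The remaining count is of the kind used for sets that contain a translate of every small set [6].

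An interval of length $2\Delta$ contains at most $6/(\pi\varepsilon)+1\le2/\varepsilon$ of the $\lambda_j$. Thus $|J_a^\pm|\le2d/\varepsilon$. For uniformly random $A$,
$$\mathbb P\bigl[|A\cap J_a^\pm|\ge k\bigr]
\le\binom{64k^2}{k}\Bigl(\frac{14d}{\varepsilon T}\Bigr)^k
\le\Bigl(\frac{20d}{\varepsilon^2T}\Bigr)^k,$$
where we used $\binom{64k^2}{k}\le(64ek)^k\le(e/2\varepsilon)^k$. The union bound gives $1\le2d\,(20d/\varepsilon^2T)^k$, so $d^{k+1}\ge(\varepsilon^2T/40)^k$. Finally, $1/(k+1)<128\varepsilon$. ∎

**Proof of Theorem 1, part 2.** By the Cayley–Hamilton theorem, all functions $t\mapsto\operatorname{tr}(Fe^{t\mathcal L}(\rho))$ solve one linear differential equation of order $d^2$. They therefore lie in a subspace $\mathcal V\subseteq L^2([0,T],dt/T)$ of dimension at most $d^2$.

Take $F=2E'_{j1}-I$ and $\rho=\rho'_{\{j\}}$. By (1), the resulting function is within $2\varepsilon$ of $\cos\lambda_jt$. So each of the orthonormal functions $\sqrt2\cos\lambda_jt$ has squared distance at most $8\varepsilon^2$ from $\mathcal V$. Summing the squared norms of their projections onto $\mathcal V$ gives
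$$d^2\ge(1-8\varepsilon^2)|\mathcal J|\ge T/9.\qquad∎$$

**Proof of Corollary 4.** Use the model of Theorem 1 with error $2\varepsilon$ and time $T'=\varepsilon/\gamma$. The assumptions give $10/\varepsilon^2\le T'\le T$. A dissipator of rate at most $\gamma$ has norm at most $2\gamma$ on the trace class. By Duhamel's formula, deleting it changes each probability at time $t$ by at most $\gamma t$. What remains is a closed $(T',2\varepsilon)$-compression, to which part 1 of Theorem 1 applies. ∎

## III. Compression by closed systems

Both upper bounds have two steps. We first move the dynamics into an auxiliary system, leaving the original system frozen. We then apply the Gaussian projection of [1] to the frozen system.

### A. Clocks

A *$(T,\delta)$-clock of size $d_0$* consists of

- a separable Hilbert space $\mathcal K$ with a subspace $\mathcal K_0$ of dimension $d_0$;
- a Lindblad generator $\mathcal L_0$ on $\mathcal K_0$;
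- states $\sigma_t$ on $\mathcal K$, for $t\in[0,T]$;
- unitaries $W_\lambda$ on $\mathcal K$, for $\lambda\in[-1,1]$, such that each $W_\lambda\sigma_0W_\lambda^\dagger$ is supported in $\mathcal K_0$.

These must satisfy the following condition. For every $H=\sum_j\lambda_j|j\rangle\langle j|$ with $\|H\|\le1$, put $W=\sum_jW_{\lambda_j}\otimes|j\rangle\langle j|$. Then, for every state $\rho$ and every $t\in[0,T]$,
$$\Bigl\|(e^{t\mathcal L_0}\otimes\mathrm{id})\bigl(W(\sigma_0\otimes\rho)W^\dagger\bigr)-W\bigl(\sigma_t\otimes e^{-iHt}\rho e^{iHt}\bigr)W^\dagger\Bigr\|_1\le\delta.\tag{3}$$
The clock has *speed $v$*, where $v\ge1$, if the norm of its Hamiltonian plus its rate is at most $v$.

**Lemma 5.** *Let $T\ge1$ and $0<\varepsilon\le1/2$. Given a $(T,\varepsilon/4)$-clock of size $d_0$ and speed $v$, every dynamical model of trace $r$ has a $(T,\varepsilon)$-compression on $\mathcal K_0\otimes\mathbb C^m$ with generator $\mathcal L_0\otimes\mathrm{id}$ and*
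$$m\le Cr\varepsilon^{-2}\ln^2(2XYTv/\varepsilon).$$
*The error is at most $\varepsilon$ in total variation distance.*

The operators $W(I\otimes E_{yz})W^\dagger$ have large, possibly infinite, trace. Hence the theorems of [1] do not apply to them directly. The point of Lemma 5 is that $m$ does not grow with the clock. The next two subsections prove it.

### B. The compression scheme

Let $\Pi\in\mathbb C^{m\times D}$ have independent centered complex Gaussian entries of variance $1/m$. Define
$$N=\Pi^\dagger\Pi-I,\qquad\Gamma=(I\otimes\Pi)W,$$
$$R=\Gamma^\dagger\Gamma-I=\sum_{j,l}N_{jl}\,W_{\lambda_j}^\dagger W_{\lambda_l}\otimes|j\rangle\langle l|.$$
From now on we omit identity factors on $\mathcal K$. The compressed states are
$$\rho'_x=\nu_x^{-1}\,\Gamma(\sigma_0\otimes\rho_x)\Gamma^\dagger,$$
where $\nu_x$ normalizes the trace. They are supported in $\mathcal K_0\otimes\mathbb C^m$.

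For the measurements, write $E_y=\sum_{z<Z}E_{yz}$. For $z<Z$, let $F_{yz}=E_y^{-1/2}E_{yz}E_y^{-1/2}$, with the inverse taken on the support. Set
$$S_y=E_y^{1/2}RE_y^{1/2},\qquad B_y=(I+|S_y|)^{-1/2}E_y^{1/2}\Gamma^\dagger .$$
Since $E_y^{1/2}\Gamma^\dagger\Gamma E_y^{1/2}=E_y+S_y\le I+|S_y|$, the operator $B_y$ is a contraction. Therefore
$$E'_{yz}=B_y^\dagger F_{yz}B_y\quad(z<Z),\qquad E'_{yZ}=I-\sum_{z<Z}E'_{yz}$$
is a POVM for every $\Pi$. Multiplying on both sides by the projector onto $\mathcal K_0\otimes\mathbb C^m$ gives a POVM on that space, with the same probabilities for all states supported there.

### C. Tail bounds on compression errors

The entries of $N$ satisfy $\mathbb E[N_{jl}\overline{N_{j'l'}}]=\delta_{jj'}\delta_{ll'}/m$. Because $W_{\lambda_j}^\dagger W_{\lambda_l}$ is unitary, every Hilbert–Schmidt operator $A$ on $\mathcal K\otimes\mathbb C^D$ satisfies
$$\mathbb E\|E_y^{1/2}RA\|_2^2=\frac1m\sum_{j,l}\langle j|E_y|j\rangle\,\bigl\|\langle l|A\bigr\|_2^2\le\frac rm\|A\|_2^2.\tag{4}$$
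Likewise, $\mathbb E|\operatorname{tr}(N\chi)|^2=\|\chi\|_2^2/m\le1/m$ for every $\chi\ge0$ on $\mathbb C^D$ of trace at most one.

Consider the grid of multiples of $\varepsilon/(16v)$ in $[0,T]$. It has $G\le17Tv/\varepsilon$ points. For a grid time $t$, put $\tau_{xt}=\sigma_t\otimes e^{-iHt}\rho_xe^{iHt}$. Let $\Delta_{xt}$ be the difference inside the norm in (3), for $\rho=\rho_x$. The quantities
$$\nu_x-1,\qquad \operatorname{tr}\bigl(N|\Delta_{xt}|\bigr),\qquad E_y^{1/2}R\,\tau_{xt}^{1/2},\qquad E_y^{1/2}RE_y\,\tau_{xt}^{1/2}\tag{5}$$
number at most $4XYG$. Each is a Hilbert-space-valued polynomial of degree at most two in Gaussian variables. Each has mean squared norm at most $r/m$: the first two have the form $\operatorname{tr}(N\chi)$ after tracing out $\mathcal K$, and (4) covers the others.

Gaussian hypercontractivity [7, Ch. 5] states that a real polynomial $F$ of degree at most two obeys $\|F\|_{L^q}\le(q-1)\|F\|_{L^2}$ for $q\ge2$. Minkowski's inequality, applied to the sum of squared coordinates, extends this to Hilbert-space values. Choose
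$$\xi=\varepsilon/12,\qquad q=\ln(8XYG),\qquad m=\lceil e^2q^2r/\xi^2\rceil .$$
By Markov's inequality, each quantity in (5) exceeds $\xi$ in norm with probability at most $e^{-q}$. With probability at least $1/2$, none does. Fix such a $\Pi$.

Drop the indices $x,y,t$. We have
$$B\Gamma\tau^{1/2}-E^{1/2}\tau^{1/2}=(I+|S|)^{-1/2}E^{1/2}R\tau^{1/2}+\bigl((I+|S|)^{-1/2}-I\bigr)E^{1/2}\tau^{1/2}.$$
Since $0\le1-(1+s)^{-1/2}\le s/2$ for $s\ge0$, the Hilbert–Schmidt norm of the right side is at most
$$\|E^{1/2}R\tau^{1/2}\|_2+\tfrac12\|E^{1/2}RE\tau^{1/2}\|_2\le3\xi/2.$$
For $\mathcal Z\subseteq[Z-1]$, let a subscript $\mathcal Z$ denote the sum over these outcomes. Then
$$\operatorname{tr}(E'_{\mathcal Z}\Gamma\tau\Gamma^\dagger)=\|F_{\mathcal Z}^{1/2}B\Gamma\tau^{1/2}\|_2^2,\qquad
p(\mathcal Z|x,y,t)=\|F_{\mathcal Z}^{1/2}E^{1/2}\tau^{1/2}\|_2^2\le1 .$$
These two numbers differ by at most $(3\xi/2)(2+3\xi/2)\le4\xi$.

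The clock dynamics commutes with the action of $\Pi$, so
$$\nu_x\,(e^{t\mathcal L_0}\otimes\mathrm{id})(\rho'_x)=\Gamma\tau_{xt}\Gamma^\dagger+\Pi\Delta_{xt}\Pi^\dagger .$$
The last term has trace norm at most $\operatorname{tr}((I+N)|\Delta_{xt}|)\le\varepsilon/4+\xi$. Removing the factor $\nu_x$ changes a probability by at most $\xi$. At grid times, the total error for $\mathcal Z$ is therefore at most $\varepsilon/4+6\xi=3\varepsilon/4$. Taking complements covers the sets of outcomes that contain $Z$.

The true and compressed probabilities have time derivatives bounded by $2$ and $2v$. Passing from the grid to all of $[0,T]$ thus adds at most $\varepsilon/4$. This proves Lemma 5. ∎

### D. Proof of Theorem 2

Let $\mathcal K=L^2(\mathbb R/2\pi\mathbb Z)$, with angle $\varphi$ and angular momentum $P=-i\partial_\varphi$. Put $\omega=\delta/(2T)$. Let $\mathcal K_0$ be the subspace $|P|\le1/\omega+1$, with Hamiltonian $\omega P$. Let every $\sigma_t$ project onto the constant function, and set $W_\lambda=e^{i\lfloor\lambda/\omega\rfloor\varphi}$.

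This clock exactly reproduces the Hamiltonian obtained by rounding each $\lambda_j$ down to a multiple of $\omega$. The left side of (3) is therefore at most $2\omega T=\delta$. The size is $O(T/\delta)$ and the speed is $2$. Apply Lemma 5 with $\delta=\varepsilon/4$. ∎

## IV. Compression by open systems

By Lemma 5, it remains to build a smaller clock.

**Lemma 6.** *Let $T\ge1$, $0<\delta\le1/2$ and $T^{-1}\le\gamma\le T^{-3/5}$. There is a $(T,\delta)$-clock with one jump operator, rate at most $\gamma$, speed $O(1/\delta)$ and size $O\bigl(\delta^{-1}\gamma^{-1}\ln^2(T/\delta)\bigr)$.*

Smoothly varying jump amplitudes are also used to protect coherence in ticking quantum clocks [8] and in Heisenberg-limited lasers [9]. Here they confine a rotor to an arc on which a periodic potential is linear.

### A. The dissipative clock

Keep $\mathcal K$, $\varphi$ and $P$ as above. For a sufficiently large absolute constant $C_1$, set
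$$n=\lceil C_1\ln(T/\delta)\rceil,\qquad\omega=\frac\gamma{n^2},\qquad\kappa=\frac8{n\delta\gamma T}.$$
The bump function $b(\varphi)=\cos^{2n}(\varphi/2)$ is a trigonometric polynomial of degree $n$, with $0\le b\le1$ and $|b'|\le n$. The probability densities proportional to $b$ and to $b^2$ both put mass at most $Ce^{-cn}$ outside $(-\pi/8,\pi/8)$.

Let $V$ be the convolution of $b/\!\int b$ with the periodic sawtooth function that equals $\varphi$ on $(-\pi,\pi]$. Then $V$ is a real trigonometric polynomial of degree at most $n$, and $|V|\le\pi$. Since $b$ is even,
$$|V(\varphi)-\varphi|\le Ce^{-cn}\qquad\text{for }|\varphi|\le7\pi/8.\tag{6}$$

Let $\mathcal L_\infty$ be the generator on $\mathcal K$ with Hamiltonian and jump operator
$$H_{\mathcal K}=\omega P+\kappa V(\varphi),\qquad L=e^{i\pi P}g(\varphi),\qquad g(\varphi)=\sqrt\gamma\;b(\varphi-\pi/2).$$
A jump moves the angle by half a turn. Only the term $\omega P$ is unbounded, so the evolution is given by a convergent Dyson series in the interaction picture. We truncate to finite dimension in Section IV D.

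Let $\sigma_0$ be the pure state with wave function proportional to $b$, and let $\sigma_t=e^{t\mathcal L_\infty}(\sigma_0)$. Split each $\lambda\in[-1,1]$ as
$$\lambda=2\omega a+\kappa\beta,\qquad a=\Bigl\lfloor\frac\lambda{2\omega}\Bigr\rfloor,\qquad0\le\beta<\frac{2\omega}\kappa=\frac{\delta\gamma^2T}{4n}\le\frac14,\tag{7}$$
and define $W_\lambda=e^{2ia\varphi}e^{-i\beta P}$. For every bounded function $f$,
$$W_\lambda^\dagger PW_\lambda=P+2a,\qquad W_\lambda^\dagger f(\varphi)W_\lambda=f(\varphi+\beta),\qquad W_\lambda^\dagger e^{i\pi P}W_\lambda=e^{i\pi P}.\tag{8}$$
The last identity holds because the momentum shift is even. It ensures that a half turn does not disturb the coarse digit $a$.

### B. Probability that the angle leaves the arc

We claim that for $t\le T$,
$$\mathbb P_{\sigma_t}\bigl[\,|\varphi|>3\pi/4\,\bigr]\le CTe^{-cn}.\tag{9}$$
In the Heisenberg picture, $\mathcal L_\infty$ maps a function $f(\varphi)$ to
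$$\omega f'(\varphi)+g(\varphi)^2\bigl(f(\varphi+\pi)-f(\varphi)\bigr).$$
So the angle is distributed like a classical particle that moves at speed $\omega$ and jumps by $\pi$ at rate $g(\varphi)^2$.

A jump from $[\pi/4,3\pi/4]$ lands in $[-3\pi/4,-\pi/4]$. Hence the particle stays in $[-3\pi/4,3\pi/4]$ up to time $T$ unless one of three events occurs.

1. It starts outside $[-\pi/4,\pi/4]$. This has probability at most $Ce^{-cn}$.
2. It jumps from $[-3\pi/4,\pi/4]$. The rate there is at most $\gamma\cos^{4n}(\pi/8)$, so this has probability at most $Te^{-cn}$.
3. It crosses $[\pi/4,3\pi/4]$ without jumping. It enters this interval at most $1+T$ times, and on each entry the probability of crossing is
$$\exp\Bigl(-\frac\gamma\omega\int_{-\pi/4}^{\pi/4}b^2\,d\varphi\Bigr)\le\exp(-cn^{3/2}).$$

The union bound proves (9).

### C. Bounds on dephasing

We now prove (3) for $\mathcal L_\infty$. Let $\beta_j$ be the fine digit of $\lambda_j$ in (7). Define the commuting self-adjoint operators
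$$g_0=g(\varphi)\otimes I,\qquad g_1=\sum_jg(\varphi+\beta_j)\otimes|j\rangle\langle j|,$$
$$u=\sum_j\bigl(V(\varphi+\beta_j)-V(\varphi)-\beta_j\bigr)\otimes|j\rangle\langle j|.$$
Conjugate both terms in (3) by $W^\dagger$. The second becomes $\tau_0(t)=\sigma_t\otimes e^{-iHt}\rho e^{iHt}$, which evolves with
$$H_0=H_{\mathcal K}\otimes I+I\otimes H,\qquad L_0=e^{i\pi P}g_0 .$$
By (7) and (8), the first becomes a state $\tau_1(t)$ that has the same initial value and evolves with
$$H_1=H_0+\kappa u,\qquad L_1=e^{i\pi P}g_1 .$$

A direct comparison of the generators would give an error linear in $g_1-g_0$, which is too large. We obtain a quadratic error from a two-sided master equation, as used in [10]. Evolve the positive $2\times2$ block operator whose four blocks equal $\sigma_0\otimes\rho$, using the Hamiltonian $H_0\oplus H_1$ and the jump operator $L_0\oplus L_1$. The result is
$$\begin{pmatrix}\tau_0(t)&\Theta_t^\dagger\\ \Theta_t&\tau_1(t)\end{pmatrix}\ge0,$$
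where
$$\dot\Theta_t=-i(H_1\Theta_t-\Theta_tH_0)+L_1\Theta_tL_0^\dagger-\tfrac12L_1^\dagger L_1\Theta_t-\tfrac12\Theta_tL_0^\dagger L_0 .$$
The common unbounded term $\omega P$ disappears in the interaction picture and does not affect the trace. Since $L_0^\dagger L_1=g_0g_1$,
$$\frac d{dt}\operatorname{tr}\Theta_t=-\operatorname{tr}\Bigl[\Bigl(i\kappa u+\tfrac12(g_1-g_0)^2\Bigr)\Theta_t\Bigr].\tag{10}$$

Positivity of the block operator gives $\Theta_t=\tau_1^{1/2}Q\,\tau_0^{1/2}$ for some contraction $Q$. Consequently $|\operatorname{tr}(A\Theta_t)|\le(\operatorname{tr}A^2\tau_0)^{1/2}$ for bounded self-adjoint $A$. Also, $|\operatorname{tr}\Theta_t|$ is at most the fidelity $F_t=\|\tau_0^{1/2}\tau_1^{1/2}\|_1$. Integrating (10) from $\operatorname{tr}\Theta_0=1$ yields
$$1-F_t\le\frac T2\|g_1-g_0\|^2+\kappa T\sup_{s\le T}\bigl(\operatorname{tr}u^2\tau_0(s)\bigr)^{1/2}.\tag{11}$$

For the first term, $|g'|\le n\sqrt\gamma$ and (7) give
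$$\frac T2\|g_1-g_0\|^2\le\frac T2\Bigl(n\sqrt\gamma\cdot\frac{\delta\gamma^2T}{4n}\Bigr)^2=\frac{\delta^2\gamma^5T^3}{32}\le\frac{\delta^2}{32}.$$
This is the step that determines the exponent $3/5$.

For the second term, (6) shows that $|u|\le Ce^{-cn}$ where $|\varphi|\le3\pi/4$, because $\beta_j\le1/4<\pi/8$. Everywhere, $|u|\le7$. By (9), $\operatorname{tr}u^2\tau_0(s)\le CTe^{-cn}$. Since $\kappa T\le8T/\delta$, the second term of (11) is at most $\delta^2/32$ when $C_1$ is large enough.

The Fuchs–van de Graaf inequality now gives
$$\|\tau_1(t)-\tau_0(t)\|_1\le2\sqrt{1-F_t^2}\le\sqrt{8(1-F_t)}\le\delta/\sqrt2.\tag{12}$$

### D. Truncation to finite dimension

Write $\mathcal L_\infty=-i\omega[P,\cdot\,]+\mathcal B$. The map $\mathcal B\otimes\mathrm{id}$ has norm at most $\eta=2\pi\kappa+2\gamma$ on the trace class. Since $V$ and $g$ have degree at most $n$, each application of $\mathcal B$ increases the largest $|P|$ in the support of an operator by at most $2n$. The free evolution preserves that bound. The initial state $W(\sigma_0\otimes\rho)W^\dagger$ is supported on $|P|\le n+1/\omega+2$.

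Set
$$\ell=\lceil6\eta T+\log_2(8/\delta)\rceil,\qquad P_{\max}=n+1/\omega+2+2n\ell .$$
Let $\mathcal K_0$ be the subspace $|P|\le P_{\max}$, with projector $Q_0$. Define $\mathcal L_0$ by the Hamiltonian $Q_0H_{\mathcal K}Q_0$ and the jump operator $Q_0LQ_0$. Its rate is at most $\|g\|_\infty^2=\gamma$.

On our initial states, the Dyson series of $\mathcal L_0$ and $\mathcal L_\infty$ agree through order $\ell$. For $t\le T$, the two evolved states therefore differ in trace norm by at most
$$2\sum_{j>\ell}\frac{(\eta T)^j}{j!}\le2\sum_{j>\ell}\Bigl(\frac{e\eta T}j\Bigr)^j\le2^{1-\ell}\le\delta/4.\tag{13}$$

### E. Proof of Theorem 3

Equations (12) and (13) prove (3), since $1/\sqrt2+1/4<1$. Using $\gamma^2T\le1$, we have
$$\eta T=\frac{16\pi}{n\delta\gamma}+2\gamma T=O\Bigl(\frac1{\delta\gamma}\Bigr).$$
Hence the size is at most $2P_{\max}+1=O(n^2/(\delta\gamma))$. The norm of the Hamiltonian plus the rate is at most $\omega P_{\max}+\pi\kappa+\gamma=O(1/\delta)$. This proves Lemma 6.

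Take $\delta=\varepsilon/4$ and apply Lemma 5. Then $d_0=O(\varepsilon^{-1}\gamma^{-1}\Lambda^2)$ and $m=O(r\varepsilon^{-2}\Lambda^2)$. Their product is the dimension in Theorem 3. ∎

### F. Implications

#### 1. Inferring models

Fix $\varepsilon\le1/256$ and consider the model of Section II. Here $k\ge2$, so every closed compression has dimension $\Omega(T^{2/3})$. Theorem 3 supplies an open one of dimension $O(T^{3/5}\ln^4T)$. For large $T$, every compression of minimal dimension therefore has a nonzero dissipator, although the data come from pure states and a Hamiltonian.

The separation widens as the error decreases. For $\varepsilon=1/\ln T$, closed compressions of that model need dimension $\Omega(T/\ln^2T)$, while dimension $T^{3/5}(\ln T)^{O(1)}$ suffices for open ones. At this accuracy, Theorem 2 is optimal up to logarithmic factors. By Corollary 4, so is Theorem 3 among compressions of rate at most $\gamma$, for every $\gamma$ in its range.

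#### 2. Limits of dynamical dimension witnessing

Stark and Harrow showed that, for low-rank measurements, noise-tolerant witnesses based on static data fall exponentially short of the true dimension [1]. Assuming a time-independent Lindblad equation changes this. By Theorem 1, rank-one measurements at constant accuracy then certify dimension $\Omega(\sqrt T)$ for a system with at most $T$ levels.

Theorem 3 limits all witnesses of this kind. Suppose the data come from a closed system with $\|H\|\le1$, and that $r$ and $\varepsilon$ are fixed. To certify dimension $d$ against all time-independent Lindblad models, one must observe up to times of order $d^{5/3}$, up to powers of $\Lambda$. If one may assume that the system is closed, times of order $d^{1+O(\varepsilon)}$ suffice for small $\varepsilon$.

## V. Conclusion

Requiring an equation of motion raises the dimension of a compressed model from logarithmic to polynomial in the observation time. For effective Hamiltonians, the worst-case exponent tends to one as the error tends to zero. Dissipation at rate $\gamma$ lowers the dimension to about $1/\gamma$ throughout $T^{-1}\le\gamma\le T^{-3/5}$, and no compression of that rate does substantially better in the worst case.

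Two gaps remain. We have not determined whether the loss of $O(\varepsilon)$ in the exponent of Theorem 1 is necessary. More importantly, when the rate is unrestricted, our bounds place the optimal exponent only between $1/2$ and $3/5$. In our construction the limit comes from the information that the jump times carry about the fine digit of the energy. We do not know whether every Lindbladian faces the same limit.

## References

[1] C. J. Stark and A. W. Harrow, *Compressibility of positive semidefinite factorizations and quantum models*, arXiv:1412.7437.

[2] M. M. Wolf and D. Perez-Garcia, *Assessing quantum dimensionality from observable dynamics*, Phys. Rev. Lett. **102**, 190504 (2009).

[3] P. Abbasi, A. Klingler and T. Netzer, *Approximate completely positive semidefinite factorizations and their ranks*, arXiv:2012.06471.

[4] T. J. Elliott, *Quantum coarse-graining for extreme dimension reduction in modelling stochastic temporal dynamics*, arXiv:2105.06831.

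[5] C. Yang, M. Florido-Llinàs, M. Gu and T. J. Elliott, *Dimension reduction in quantum sampling of stochastic processes*, arXiv:2404.10338.

[6] N. Alon, B. Bukh and B. Sudakov, *Discrete Kakeya-type problems and small bases*, Israel J. Math. **174**, 285 (2009).

[7] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).

[8] M. P. Woods, R. Silva, G. Pütz, S. Stupar and R. Renner, *Quantum clocks are more precise than classical ones*, PRX Quantum **3**, 010319 (2022).

[9] T. J. Baker, S. N. Saadatmand, D. W. Berry and H. M. Wiseman, *The Heisenberg limit for laser coherence*, Nature Physics **17**, 179 (2021).

[10] S. Gammelmark and K. Mølmer, *Fisher information and the quantum Cramér–Rao sensitivity limit of continuous measurements*, Phys. Rev. Lett. **112**, 170401 (2014).
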